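# Pareto optimal coordination of $N$ robots on straight lanes can have $2^{\Theta(N^2)}$ outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ identical disc robots of diameter $\sigma$ drives forward along straight lanes, at speeds between zero and one, and the crossing zones on each lane do not overlap. It is known that at most $2^{\binom N2}$ arrival time vectors are Pareto optimal. We show that this bound is tight up to the constant in the exponent. The example uses three headings, separated by a small fixed angle, whereas two headings allow at most $N^{2N}$ vectors. In the same example, approximating the epigraphical profile within $\epsilon\le\sigma/N^2$ takes $2^{\Omega(N\min\{N,\log(\sigma/\epsilon)\})}$ vectors. This is also tight when headings differ by at most a right angle. Finally, unless the Exponential Time Hypothesis fails, testing a single vector of deadlines with three headings cannot be done in time $2^{o(N^2/\log N)}$ times a polynomial in the input length.

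**Index terms:** multi-robot coordination, Pareto optimality, lower bounds

## I. Introduction

When robots share a workspace, one robot's early arrival may delay another. A complete account of these trade-offs is the Pareto front of the arrival times [2]. Zhao and Zhu [1] approximate it for general dynamics by set-valued value iteration. Their algorithm stores a list of arrival time vectors at every grid node, and their convergence statement concerns the epigraphical profile, which is the set of achievable deadlines. They ask for a more efficient value iteration. The number of grid nodes is an evident cost. We ask how long a single list must be, and how hard it is to query the profile at a single state.

Much is known when the robots follow fixed paths. Ghrist, O'Kane and LaValle [3] and Ghrist and LaValle [4] show that each homotopy class of coordinations contributes at most one Pareto optimal vector. Gregoire [5] describes the classes by priority graphs, which record who goes first in each conflict. Altché, Qian and de La Fortelle [6] optimize over these graphs by mixed-integer programming. Two straight lanes cross at most once, so there are at most $2^{\binom N2}$ graphs. Many of them give dominated or equal vectors, and priority planning [7] explores only $N!$ orders of the robots. We know of no earlier example on straight lanes with more than $2^{O(N\log N)}$ Pareto optimal vectors.

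The closest hardness result is that of Dasler and Mount [8], who prove that meeting deadlines at a crossing of axis-parallel roads is NP-complete. Platoon scheduling at an intersection [9] and minimum makespan planning for two squares among obstacles [10] are also NP-hard. These results do not give a running time exponent that is nearly quadratic in the number of robots. One obstacle is that a straight layout has only $O(N)$ parameters, so its $\Theta(N^2)$ crossings cannot be tuned separately.

*Contribution statement:* We consider identical robots on straight lanes with disjoint crossing zones. We show that the largest Pareto front has $2^{\Theta(N^2)}$ points, and that three headings are necessary and sufficient for this growth. We determine the size of an $\epsilon$-accurate profile, up to the constant in the exponent, for $\epsilon\le\sigma/N^2$ and headings at most a right angle apart. Under the Exponential Time Hypothesis, we show that trying all priority graphs is optimal up to a factor $O(\log N)$ in the exponent, even for one vector of deadlines.

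All lower bounds come from one construction. Two families of robots store numbers in their small delays. Each robot of a third family must squeeze through $\Theta(N)$ gaps between them, and each squeeze transfers a stored number to another robot.

## II. Problem Formulation

A *layout* consists of a safety distance $\sigma>0$ and $N$ directed segments in the plane, called *lanes*. The unit direction $e_i$ of lane $i$ is its *heading*. Robot $i$ starts at the beginning of its lane at time $0$, obeys
$$\dot x_i=v_ie_i,\qquad v_i\in[0,1],$$
and parks at the end. This is the model in the experiments of [1], with one admissible heading per robot.

A *plan* brings every robot to the end of its lane and keeps $\|x_i-x_j\|\ge\sigma$ for all $i\ne j$. Let $\mathcal T\subset\mathbb R^N$ be the set of arrival time vectors of plans. The *Pareto front* $\Theta^*$ is the set of minimal elements of $\mathcal T$ in the product order $\preceq$. The *epigraphical profile* is $E=\mathcal T+\mathbb R^N_{\ge0}$.

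For $\epsilon\ge0$, let $K(\epsilon)$ be the least size of a set $\mathcal A\subset\mathbb R^N$ such that $\mathcal A+\mathbb R^N_{\ge0}$ is within Hausdorff distance $\epsilon$ of $E$ in the maximum norm. Our objective is to bound $|\Theta^*|$, $K(\epsilon)$ and the time needed to decide whether $t\in E$.

## III. Assumptions and Notations

Suppose that two lanes cross and that their headings make an angle $\alpha\in(0,\pi)$. On each of the two supporting lines, the *zone* of the crossing is the open interval of radius $\sigma/\sin\alpha$ around it. The zone consists of the points closer than $\sigma$ to the other line. The *headway* of the crossing is $c=\sigma/\cos(\alpha/2)$.

**Assumption III.1.** Any two lanes either cross at one point or are at distance at least $\sigma$. Every lane contains its zones, and they are pairwise disjoint.

A *schedule* gives each robot a passing time at each of its crossings and an arrival time at the end of its lane. The beginning of the lane has time $0$. Two conditions are required.

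- **(S1)** The times at consecutive marked points of a lane increase by at least the distance between the points.
- **(S2)** The two passing times at a crossing differ by at least its headway.

The Exponential Time Hypothesis (ETH) is used only in Theorem IV.3. By the sparsification lemma [13] and the usual copying of variables, it implies that satisfiability has no $2^{o(\nu)}$ algorithm on the following formulas. They have $\nu$ variables and clauses in total, at most three literals per clause, and at most three occurrences per variable.

The all-ones vector is $\mathbf 1$. Logarithms are binary, and $\log(\sigma/0)=+\infty$.

## IV. Construction Statement and Performance Limits

### A. Construction statement

The construction turns a load balancing problem, which we call a *program*, into a layout.

A program has $m$ instructions and $4n$ bins, where $n\le m$. A *bin* is a triple $\omega=(a,r,\ell)$ with track $a\in\{0,1\}$, class $r\in\{1,2\}$ and label $\ell\in\{1,\dots,n\}$. Instruction $k$ consists of two tracks $a_{k,1},a_{k,2}$, a weight $\beta_k\ge0$ and a shift $g_k$. We require
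$$\sum_k\beta_k<1,\qquad g_1=0,\qquad g_{k+1}-g_k\in\{0,1\}.$$
During instruction $k$, bin $(a,r,\ell)$ sits at *site* $\ell+ag_k$. Whenever a class-1 bin of track $a_{k,1}$ and a class-2 bin of track $a_{k,2}$ share a site, the instruction creates an *item* of weight $\beta_k$ for that pair.

An *assignment* gives every item to one of its two bins. Let $\lambda_k(\omega)\in[0,1)$ be the weight that $\omega$ receives from the first $k$ instructions. The *load* of $\omega$ is $\lambda_m(\omega)$.

Put $g_{m+1}=g_m$, $a_{m+1,r}=0$ and $\delta=1/(100m)$. The layout is built in four steps.

**Step 1: coordinates.** Define $\theta<1/100$ by $\tan(\theta/4)=1/500$, and let $\sigma=10\cos(\theta/2)$. There are three families of robots. The *shuttles* have heading $(1,0)$, and the *$\pm$robots* have headings $(\cos\theta,\pm\sin\theta)$. A crossing that involves a shuttle has headway $10$. The other crossings have headway $\sigma/\cos\theta<11$.

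Let $\kappa=1/\cos\theta-1$. Give the point $(\xi,\eta)$ the coordinates
$$y=\kappa(\xi-\eta\cot\theta),\qquad z=\kappa(\xi+\eta\cot\theta).$$
A $+$robot has constant $y$ and increasing $z$. A $-$robot has constant $z$ and increasing $y$. A shuttle has constant $z-y$ and increasing $y$.

A robot that passes $(\xi,\eta)$ at time $s$ has *phase*
$$u=s-T_0-\xi/\cos\theta$$
there, where $T_0$ is fixed in Step 4. At a crossing, the difference of the passing times equals the difference of the phases. Condition (S1) says that $u$ is nondecreasing for a $\pm$robot, and that $u+y$ is nondecreasing for a shuttle.

Every $\pm$robot has a nominal phase, called its *layer*. Its *excess* $p$ is its phase minus its layer.

**Step 2: clusters.** A $+$cluster consists of the following $+$robots.

| Robot | $F$ | $A$ | $U_1$ | $U_2$ | $B$ | $U_3$ |
|---|---|---|---|---|---|---|
| $y$ minus the cluster's origin | −36 | 0 | 2 | 9 | 38 | 44 |
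| Layer | 0 | 0 | 30 | 30 | 0 | 30 |

A $-$cluster consists of the following $-$robots.

| Robot | $L_1$ | $C$ | $L_2$ | $L_3$ | $D$ | $G$ |
|---|---|---|---|---|---|---|
| $z$ minus the cluster's origin | −6 | 0 | 29 | 36 | 38 | 74 |
| Layer | −15 | 15 | −15 | −15 | 15 | 15 |

The robots $A,B,C,D$ are called *registers*. Each cluster has a *kind* in $\{0,1,2\}$. Clusters of kind 2 omit $U_2$ and $L_2$. Kinds 0 and 1 will store the two tracks, and kind 2 will make the choices.

For all indices $i,j\in\{1,\dots,6m\}$, kinds $\tau,\tau'$ and *banks* $b\in\{0,1\}$, we place

- a $+$cluster $(i,\tau,b)$ with origin $y=200(18i+\tau+3b)$;
- a $-$cluster $(j,\tau')$ with origin $z=200(18j+6\tau')$.

**Step 3: shuttles.** A shuttle with parameters $(d,\tau,b,\tau')$ and offset $o$ runs on the line
$$z-y=200(18d+6\tau'-\tau-3b)-o. \tag{1}$$
It *matches* the clusters $(i,\tau,b)$ and $(i+d,\tau')$ whenever both exist. Along the shuttle, the origin of the second has $y$-coordinate $o$ more than the origin of the first. There are three sorts of shuttle, each with a *weight* $w\in[0,2\delta]$:

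- a *read* has $o=5-w$;
- a *write $C\to B$* has $o=3+w$;
- a *write $D\to A$* has $o=-73+w$.

The $+$robots meet the shuttles in order of increasing $d$, and the $-$robots meet them in order of decreasing $d$.

The shuttles are grouped into rounds $k=1,\dots,m$. In odd rounds, class 1 uses the route $A\to C\to B$ and class 2 uses the route $B\to D\to A$. In even rounds the routes are exchanged. Thus the class-1 register is $A$ in bank 0 and $B$ in bank 1, and the other register has class 2.

Let $H_k(a,r)=\{a,2\}$ if $a=a_{k,r}$, and $H_k(a,r)=\{a\}$ otherwise. Round $k$ has the following shuttles.

- For each kind $\tau$, there is a read with parameters $(3k,\tau,(k-1)\bmod2,\tau)$. Its weight is $\delta$ if $\tau\le1$, and $\delta(1+\beta_k)$ if $\tau=2$.
- For each track $a$ and class $r$, put $f=1+a(g_{k+1}-g_k)$. For all $\tau'\in H_k(a,r)$ and $\tau\in H_{k+1}(a,r)$, there is a write along the second arrow of the route of class $r$. It has parameters $(3k-f,\tau,k\bmod2,\tau')$ and weight $\delta f$.

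For $0\le k\le m$ and $\omega=(a,r,\ell)$, put
$$i_k(\omega)=\ell+ag_{k+1}+k.$$
The *holders of $\omega$ after round $k$* are the class-$r$ registers of the $+$clusters $(i_k(\omega),\tau,k\bmod2)$ with $\tau\in H_{k+1}(a,r)$. The holder of kind $a$ after round $m$ is the *output robot* of $\omega$. We denote its arrival time by $t_\omega$.

**Step 4: guards and endpoints.** Choose an integer $Y=O(m)$ that bounds the absolute value of the constant coordinate ($y$, $z$ or $z-y$) of every line so far. Add two sets of robots, with $i$ and $j$ integers:

- *lower guards* are $+$robots of layer $-30$ at $y=i+\frac13$, for $-6Y\le i\le3Y$;
- *upper guards* are $-$robots of layer $45$ at $z=j+\frac23$, for $-4Y\le j\le5Y$.

Every shuttle meets a lower guard first and an upper guard last. Each of its crossings with a cluster lies between two lower guards and between two upper guards.

The starting points are determined by the initial phases. A $+$register of index $i$ starts with excess $\delta i$, and a $-$register of index $j$ starts with excess $\delta(j-2m)$. All other $\pm$robots start with excess $0$. Each shuttle starts so that, without waiting, it would reach its first crossing with phase $-15$. We take $T_0=O(m)$ so large that all starting points precede all zones, and we end each lane beyond its last zone.

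The layout has $O(m)$ robots and diameter $O(m)$. If the weights $\beta_k$ are rational, its data can be taken rational and computed in polynomial time.

### B. Performance limits

**Theorem IV.1.** There is $\gamma>0$ such that, for all large $N$, some layout of $N$ robots with three headings satisfies Assumption III.1 and
$$|\Theta^*|\ge2^{\gamma N^2}.$$
Its headings differ by less than $1/50$ radian, and
$$K(\epsilon)\ge2^{\gamma N\min\{N,\log(\sigma/\epsilon)\}}\qquad\text{for all }0\le\epsilon\le\sigma/N^2.$$

**Theorem IV.2.** Every layout that satisfies Assumption III.1 has the following properties.

1. $|\Theta^*|\le2^{\binom N2}$.
2. If there are at most two headings, then $|\Theta^*|\le N^{2N}$, and $\Theta^*$ can be listed with $2^{O(N\log N)}$ operations on real numbers.
3. If any two headings make an angle of at most $\pi/2$, then $K(\epsilon)\le2^{O(N\min\{N,\log(\sigma/\epsilon)\})}$ for $0\le\epsilon\le\sigma/N^2$.

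Part 1 is known [3], [5]. We include its short proof because the other parts use it.

**Theorem IV.3.** Assume ETH. No algorithm decides whether $t\in E$ in time $2^{o(N^2/\log N)}$ times a polynomial in the input length. This holds for rational vectors $t$ and rational layouts with three headings that satisfy Assumption III.1.

### C. Discussion

Theorem IV.1 applies to every method that describes the profile by a list of vectors, whatever it does with the state space. In [1], errors are measured after the Kruzhkov transform $t_i\mapsto1-e^{-t_i}$. If our layout is shrunk by a factor $\Theta(N)$, all times used in the proof become bounded, and the transform changes their differences by only a constant factor. A transformed error $\epsilon$ below a small multiple of $N^{-3}$ therefore requires $2^{\Omega(N\min\{N,\log(1/\epsilon)\})}$ vectors for one initial state.

A planner that returns one plan for each order of the robots finds only a $2^{-\Omega(N^2)}$ fraction of this front. Theorem IV.3 shows that, under ETH, replacing lists by an implicit description does not remove the difficulty.

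The results are asymptotic. Our constant $\gamma$ is very small, and we have not tried to optimize it.

## V. Analysis

The analysis has three steps. The statements are collected here, and the proofs follow in Section VI.

*Step 1* replaces the geometry by schedules. *Step 2* shows that each shuttle imposes prescribed inequalities on the registers that it matches, and nothing else. *Step 3* combines these inequalities to simulate the program.

### A. From plans to schedules

**Lemma V.1.** Under Assumption III.1, the profile $E$ is the set of arrival time vectors of schedules.

**Lemma V.2.** The layout of Section IV-A satisfies Assumption III.1. Along a shuttle, crossings with two different clusters are at least $40$ apart in $y$, unless the shuttle matches these clusters with each other.

### B. Action of a shuttle

Define a reference vector $\bar t$ as follows.

- For a shuttle, it is the arrival time when the phase at the last crossing is $-15$ and there is no later waiting.
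- For the output robot of $\omega$, it is the arrival time with final excess $\delta(i_m(\omega)+m)$.
- For every other robot, it is the arrival time with final excess $1/10$.

A schedule is *tame* if its arrival time vector is at most $\bar t+\frac14\mathbf 1$.

Consider a shuttle of weight $w$ and two clusters that it matches. Measure all excesses at the crossings with this shuttle. The *transfer conditions* are:

- **(T1)** for a read of kind 0 or 1, both $p_C\ge p_A+w$ and $p_D\ge p_B+w$;
- **(T2)** for a read of kind 2, at least one of these two inequalities;
- **(T3)** for a write $P\to Q$, the inequality $p_Q\ge p_P+w$.

**Lemma V.3.** Every tame schedule satisfies all transfer conditions.

**Lemma V.4.** Prescribe an excess for each register at each of its crossings with a shuttle. Suppose that these values are nondecreasing along each lane, lie between the initial excess and $1/10$, and satisfy all transfer conditions. Then some schedule has these excesses. In it, no register waits after its last shuttle, the other $\pm$robots never wait, and each shuttle arrives at the time given by $\bar t$.

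### C. Simulation of a program

**Theorem V.1.** The layout of a program has the following properties.

1. For every assignment, $E$ contains the vector obtained from $\bar t$ by adding $\delta\lambda_m(\omega)$ to the coordinate $\bar t_\omega$ of each bin $\omega$.
2. For every $t\in E$ with $t\preceq\bar t+\frac14\mathbf 1$, some assignment satisfies $\bar t_\omega+\delta\lambda_m(\omega)\le t_\omega$ for all bins $\omega$.

## VI. Proofs

### A. From plans to schedules

*Proof of Lemma V.1:* Let $s_1,s_2$ be the signed distances of two robots from their crossing. Their squared distance from each other is
$$(s_1-s_2)^2\cos^2(\alpha/2)+(s_1+s_2)^2\sin^2(\alpha/2). \tag{2}$$

Given a plan, record the first time at which each robot reaches each marked point. Then (S1) holds. At some time $s^*$ we have $s_1+s_2=0$. By (2), one robot is then at least $c/2$ beyond the crossing, and the other is at least $c/2$ short of it. Their passing times are at most $s^*-c/2$ and at least $s^*+c/2$, which gives (S2). Increasing an arrival time preserves both conditions.

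Conversely, take a schedule. Let each robot drive at unit speed, and let it wait at the entrance of each zone just long enough to meet its passing time. This is possible by (S1), and the robot arrives no later than scheduled. Two robots can be closer than $\sigma$ only when both are in the zones of their common crossing. There both have unit speed, so $|s_1-s_2|\ge c$ by (S2), and (2) excludes a collision. ∎

*Proof of Lemma V.2:* Along a shuttle, the crossings with one cluster lie within $80$ of a multiple of $200$ in $y$. Different clusters of the same sign use different multiples. The $18$ numbers $6\tau'-\tau-3b$ are distinct modulo $18$. By (1), two clusters of opposite signs therefore use the same multiple only if they are matched. This proves the second claim.

For $w=0$, the six robots of a matched $-$cluster are met at the following positions relative to the origin of the $+$cluster:
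$$\begin{array}{ll}\text{read:}&-1,\ 5,\ 34,\ 41,\ 43,\ 79;\\ C\to B:&-3,\ 3,\ 32,\ 39,\ 41,\ 77;\\ D\to A:&-79,\ -73,\ -44,\ -37,\ -35,\ 1.\end{array}$$
None of these is a position in the $+$cluster. The guards have fractional parts $\frac13$ and $\frac23$, and $w\le0.02$. Hence $|z-y-\zeta|\ge\frac14$ whenever $y$, $z$ and $\zeta$ are the constant coordinates of a $+$robot, a $-$robot and a shuttle. The constant coordinates of two parallel lanes also differ by at least $\frac14$.

Since $\xi=(y+z)/(2\kappa)$, any two crossings on a lane are at least $1/(8\kappa)$ apart. Zones have radius at most $10/\sin\theta$, and
$$\frac{\sin\theta}{\kappa}=\cos\theta\cot(\theta/2)>160.$$
So the zones are disjoint. Two parallel lanes are crossed by a common third lane, so their distance is at least $\sin\theta/(8\kappa)>\sigma$. Nonparallel lanes cross and contain their zones by Step 4. ∎

### B. Action of a shuttle

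Fix a shuttle and put $q=u+y$, which is nondecreasing along its lane. The *height* $h_P$ of a $\pm$robot $P$ is its layer plus the $y$-coordinate of its crossing with this shuttle. By (S2), the shuttle passes either *after* $P$, with $q\ge h_P+p_P+10$, or *before* $P$, with $q\le h_P+p_P-10$. If it passes after $P$ and, further along its lane, before $Q$, then
$$p_Q-p_P\ge20-(h_Q-h_P). \tag{3}$$

The following tables list the robots of two matched clusters in the order in which the shuttle meets them. They give the heights for $w=0$, relative to the origin of the $+$cluster.

| | $F$ | $L_1$ | $A$ | $U_1$ | $C$ | $U_2$ | $L_2$ | $B$ | $L_3$ | $D$ | $U_3$ | $G$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| read | −36 | −16 | 0 | 32 | 20 | 39 | 19 | 38 | 26 | 58 | 74 | 94 |
| $C\to B$ | −36 | −18 | 0 | 32 | 18 | 39 | 17 | 38 | 24 | 56 | 74 | 92 |

| | $L_1$ | $C$ | $L_2$ | $L_3$ | $F$ | $D$ | $A$ | $G$ | $U_1$ | $U_2$ | $B$ | $U_3$ |
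|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $D\to A$ | −94 | −58 | −59 | −52 | −36 | −20 | 0 | 16 | 32 | 39 | 38 | 74 |

The weight $w$ lowers the heights of the $-$robots by $w$ in a read, and raises them by $w$ in a write. Thus every pair in (T1)–(T3) has height difference $20-w$, and its transfer inequality is exactly (3).

*Proof of Lemma V.3:* In a tame schedule, all excesses lie in $[-0.02,0.35]$, and only registers can have negative excess.

The shuttle has $u\ge-15$ at the first lower guard, so it passes after that guard. If it passes after one lower guard, then $u\ge-20$ there. Hence $u\ge-21$ up to the next lower guard, and it passes after that one too. Thus $u\ge-21$ at all clusters. Since the robots $L_1,L_2,L_3$ have layer $-15$, the shuttle passes after each of them.

At the last upper guard, tameness gives $u\le-14.75$, so the shuttle passes before it. If it passes before one upper guard, then $u\le35.35$ there. Hence $u\le36.35$ back to the previous upper guard, and it passes before that one too. Thus $u\le36.35$ at all clusters. Since the robots $U_1,U_2,U_3$ have layer $30$, the shuttle passes before each of them.

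Write $P\Rightarrow Q$ if $P$ is met earlier than $Q$ and their tabulated heights satisfy $h_Q-h_P\le19$. In that case, passing after $P$ forces passing after $Q$. Otherwise (3) would give $p_Q-p_P\ge0.98$.

In a read, $L_1\Rightarrow A$ and $D\Rightarrow U_3$. So the shuttle passes after $A$ and before $D$. For kinds 0 and 1, we also have $C\Rightarrow U_2$ and $L_2\Rightarrow B$. The shuttle then passes before $C$ and after $B$, and (3) gives (T1). For kind 2, the relation $C\Rightarrow B$ shows that it passes before $C$ or after $B$. This gives (T2).

In a write $C\to B$, we have $L_1\Rightarrow A\Rightarrow C$ and $B\Rightarrow D\Rightarrow U_3$. So the shuttle passes after $C$ and before $B$. In a write $D\to A$, we have $L_3\Rightarrow F\Rightarrow D$ and $A\Rightarrow G\Rightarrow U_1$. So it passes after $D$ and before $A$. In both cases (3) gives (T3). ∎

*Proof of Lemma V.4:* Let each register keep its current excess until its next crossing with a shuttle. The layers of a $+$robot and a $-$robot differ by at least $15$, so (S2) holds between them. It remains to schedule each shuttle.

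At an unmatched $+$cluster, the shuttle passes before all robots. At an unmatched $-$cluster, it passes after all robots. At two matched clusters, it passes after $F$, after the robots $L_i$ that are present, and after the registers listed below. It passes before all the others.

| Case | Registers passed after | Tight pairs |
|---|---|---|
| read of kind 0 or 1 | $A,B$ | $(A,C)$, $(B,D)$ |
| read of kind 2 with $p_C\ge p_A+w$ | $A$ | $(A,C)$ |
| any other read of kind 2 | $A,C,B$ | $(B,D)$ |
| write $C\to B$ | $A,C$ | $(C,B)$ |
| write $D\to A$ | $C,D$ | $(D,A)$ |

Suppose that the shuttle is to pass after a cluster robot $P$ and later before a cluster robot $Q$. We check (3).

- If $(P,Q)$ is a listed tight pair, (3) follows from the transfer conditions.
- For any other such pair within two matched clusters, the tabulated height difference is at least $21$. Here we use that kind 2 omits $U_2$ and $L_2$.
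- For the remaining pairs, $P$ has layer at most $15$ and $Q$ has layer at least $0$. By Lemma V.2, the height difference is at least $25$.

In the last two cases (3) holds because $w\le0.02$ and all excesses lie in $[-0.02,0.1]$.

Define $q(y)$ as the maximum of $y-15$ and the numbers $h_P+p_P+10$. Here $P$ ranges over the cluster robots that are passed after and are met at positions at most $y$. This function is nondecreasing and meets every "after" requirement. It meets every "before" requirement at a cluster robot $Q$, by (3) and because $Q$ has layer at least $0$.

The phase $q(y)-y$ lies in $[-15,25.1]$, so (S2) also holds at the guards. The phase equals $-15$ at the first and last crossings, as required. ∎

### C. Simulation of a program

*Proof of Theorem V.1:* We begin with part 2. By Lemma V.1, $t$ comes from a tame schedule. The two bins of an item of instruction $k$ are held, after round $k-1$, by the two registers of one $+$cluster of kind 2. Give the item to a bin whose register satisfies its inequality in (T2) at the read of round $k$.

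We claim that, once a holder of $\omega$ after round $k$ has crossed the writes of that round, its excess is at least
$$\delta\bigl(i_k(\omega)+k+\lambda_k(\omega)\bigr). \tag{4}$$
For $k=0$ this is the initial excess.

Let $k\ge1$, $\omega=(a,r,\ell)$ and $i=i_{k-1}(\omega)$. The holders after round $k-1$ meet the reads of round $k$ later than the writes of round $k-1$. By (T1), the class-$r$ register of the $-$cluster $(i+3k,a)$ obtains excess at least $\delta(i+k+\lambda_{k-1}(\omega))$. If $\omega$ receives an item from instruction $k$, the class-$r$ register of $(i+3k,2)$ satisfies this bound increased by $\delta\beta_k$. In either case, the class-$r$ register of some cluster $(i+3k,\tau')$ with $\tau'\in H_k(a,r)$ has excess at least $\delta(i+k+\lambda_k(\omega))$.

This $-$register meets the writes of round $k$ afterwards, since they have smaller $d$. We have $i+f=i_k(\omega)$, so (T3) gives (4) for every new holder. The case $k=m$ proves part 2.

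For part 1, extend the program to all integer labels. Every new item involves a new bin, and we give it to such a bin. The loads of the original bins do not change. After each round, every combination of an integer index, a kind and a class now corresponds to exactly one bin.

We prescribe the excesses as follows.

- Consider a $+$register of index $i$ and bank $b$, at a shuttle with parameter $d$. Let $k\in\{0,\dots,m\}$ be the largest number with $k\equiv b\pmod2$ and $3k-2\le d$. Its excess is $\delta(i+k+\lambda_k(\omega))$, where $\omega$ is the bin that it holds after round $k$.
- Consider a $-$register of index $j$, at a shuttle of round $k$. Its excess is $\delta(j-2k+\lambda_k(\omega))$. Here $\omega$ is the bin that corresponds, after round $k-1$, to the index $j-3k$, the register's kind, and the register's class in round $k$.

Since $0\le\lambda_k<1$, the first expression increases with $k$ and the second decreases with $k$. Both are therefore nondecreasing in the direction of travel. They are at least the initial excesses and at most $(7m+1)\delta\le0.08$.

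At a read of round $k$, the excess of the target minus that of the source is $\delta(1+\lambda_k(\omega)-\lambda_{k-1}(\omega))$. This gives (T1). It also gives (T2), because one of the two bins receives the item at that site. At a write, the difference is exactly $\delta f$, which gives (T3). Lemmas V.4 and V.1 finish the proof. ∎

### D. Proof of Theorem IV.1

We use binary weights, as in the classical examples for bicriterion paths [11]. Take $n=m$, $a_{k,1}=a_{k,2}=0$, $g_k=0$ and $\beta_k=2^{-k}$. Choose $m=\Theta(N)$ so that the layout has at most $N$ robots, and add distant lanes without crossings to reach $N$.

For each label $\ell$, the bins $(0,1,\ell)$ and $(0,2,\ell)$ share the same $m$ items. Their loads therefore always sum to $W=1-2^{-m}$.

Put $k_0=\min\{m,\lfloor\frac14\log(\sigma/\epsilon)\rfloor\}$. For large $N$,
$$4\epsilon\,2^{k_0}\le4\sigma(\epsilon/\sigma)^{3/4}\le40N^{-3/2}<\delta. \tag{5}$$
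Consider the $2^{k_0m}$ assignments that give all items of the instructions $k>k_0$ to class 1. Let $\mathcal S\subset E$ be the set of their vectors from Theorem V.1(1).

Let $\mathcal A$ be a finite set that describes $E$ within $\epsilon$. For each $t\in\mathcal S$, some $v\in\mathcal A$ satisfies $v\preceq t+\epsilon\mathbf 1$. Suppose that the same $v$ serves two distinct vectors $t,t'\in\mathcal S$. The set $E$ is closed by Lemma V.1, so some $t''\in E$ satisfies
$$t''\preceq v+\epsilon\mathbf 1\preceq\min(t,t')+2\epsilon\mathbf 1\preceq\bar t+\tfrac14\mathbf 1 .$$

For some label, the class-1 loads of the two assignments differ by at least $2^{-k_0}$. For that label, the smaller class-1 load and the smaller class-2 load sum to at most $W-2^{-k_0}$. Applying Theorem V.1(2) to $t''$ gives
$$W\le W-2^{-k_0}+4\epsilon/\delta,$$
which contradicts (5). Hence $K(\epsilon)\ge2^{k_0m}$.

The next subsection shows that $E=\Theta^*+\mathbb R^N_{\ge0}$. Thus $|\Theta^*|\ge K(0)\ge2^{m^2}$. ∎

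### E. Proof of Theorem IV.2

*Part 1.* Fix who passes first at every crossing. Then (S1) and (S2) are difference constraints with positive weights. If they are feasible, their directed graph is acyclic and they have a least solution. Each time in that solution is the weight of a longest path from the beginning of some lane. Such a path follows lanes forward and pays one headway whenever it changes lanes.

Thus $E$ is a union of at most $2^{\binom N2}$ translates of $\mathbb R^N_{\ge0}$. This proves part 1 and the identity $E=\Theta^*+\mathbb R^N_{\ge0}$.

*Part 2.* If the headings are parallel, there are no crossings. Otherwise some linear functional $\phi$ equals $1$ on both headings, and all crossings have the same headway $c$. A path from $x$ to $x'$ with $k$ lane changes has weight $\phi(x'-x)+kc$. It is a monotone staircase, so it never returns to a lane that it has left, and $k\le N-1$. There are $N$ possible beginnings $x$. Each time in a least solution therefore takes at most $N^2$ values, which gives $|\Theta^*|\le N^{2N}$.

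To list the front, process the crossings in order of $\phi$. At each crossing, try both orders with the earliest possible times. Keep only the distinct vectors of the robots' most recent passing times. By the same count, at most $N^{2N}$ vectors are kept at each stage. At the end, discard the dominated arrival vectors.

*Part 3.* The *delay* at a marked point is its time minus its distance from the beginning of the lane. Condition (S1) says that delays are nonnegative and nondecreasing along each lane. Let $\Gamma$ be twice the sum of all headways. Since each headway is at most $\sqrt2\sigma$, we have $\Gamma\le2N^2\sigma$.

Take a schedule with a Pareto optimal arrival vector, and sort its at most $N^2$ delays together with $0$. Suppose that two consecutive values differ by more than $\Gamma$. Subtract a common amount $\Delta>0$, no larger than this gap, from all delays above the gap. This preserves (S1) and reduces some arrival time. For (S2), each crossing excludes at most an interval of values of $\Delta$, of length twice its headway. Some $\Delta$ is therefore allowed, which contradicts Pareto optimality.

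Hence all delays are at most $2N^4\sigma$. For $\epsilon>0$, round the arrival delays down to multiples of $\epsilon$, in the manner of [12]. This gives $K(\epsilon)\le(1+2N^4\sigma/\epsilon)^N$, which is at most $(3(\sigma/\epsilon)^3)^N$ when $\epsilon\le\sigma/N^2$. Together with part 1, this proves part 3. ∎

### F. Proof of Theorem IV.3

Take a formula as in Section III, and put $\mu=\lceil\sqrt{\nu/\log\nu}\,\rceil$. We build a program with $m=O(\sqrt{\nu\log\nu})$ and a capacity for each bin. The formula will be satisfiable exactly when some assignment respects the capacities.

*Grouping.* We group the variables and clauses, a familiar device in ETH reductions [14]. Partition the variables greedily into groups of size at most $\mu$, so that no two members of a group share a clause. Then partition the clauses greedily into groups of size at most $\mu$, so that no two members use the same variable group. A variable conflicts with at most $6$ others, and a clause with at most $9\mu$ others. So $n_0=O(\nu/\mu+\mu)$ groups of each sort suffice. At most one occurrence joins a given variable group to a given clause group.

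Let $n=2n_0$, and call a pair $(a,\ell)$ of a track and a label a *node*. Place the variable groups at the nodes $(0,\ell)$ with $\ell>n_0$, and the clause groups at the nodes $(1,\ell)$ with $\ell\le n_0$. Give each node $n$ data bits, numbered $g=0,\dots,n-1$. Bit $g$ of $(1,\ell)$ is *paired* with bit $g$ of $(0,\ell+g)$ whenever $\ell+g\le n$.

Each variable group shares exactly one pair of bits with each clause group. This pair carries the value of the variable in their common occurrence, if there is one. A variable node tests that the occurrences of each of its variables agree, and a clause node tests its clauses. Other nodes accept everything. The formula is satisfiable exactly when all tests can be passed with paired bits equal and unpaired bits zero.

*A common system of equations.* Each test is a circuit of size $O(\mu)$ that reads $O(\mu)$ data bits. We use two published constructions, both computable in polynomial time.

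- There is a circuit of size $O(\mu\log\mu)$ that simulates any given circuit with $O(\mu)$ inputs and gates, once its control inputs are suitably fixed [15].
- There is an acyclic graph with $n$ inputs, $n$ outputs and $O(n)$ edges in which any set of inputs can be joined to any equally large set of outputs by vertex-disjoint paths [16].

Give each edge of the graph a control input that switches it on or off, and let each vertex take the disjunction over its active incoming edges. The graph can then deliver the relevant data bits to the simulating circuit. We obtain one circuit of $O(n+\mu\log\mu)$ NAND gates that performs any of the tests, depending on its control inputs.

A NAND gate with inputs $x_1,x_2$ and output $x_3$ is expressed by $x_1+x_2+2x_3+x_4=3$, with a fresh binary unknown $x_4$. Further equations fix each control input and set the output to $1$. All nodes now have the same system of linear equations in binary unknowns, except for the right-hand sides. The coefficients of each equation are nonnegative integers with sum at most $5$.

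*The program.* Reserve a separate decimal place for each equation and for each $g\in\{0,\dots,n-1\}$.

For each track $a$ and each unknown, use one instruction with tracks $(a,a)$ and shift $0$. Its weight has the unknown's coefficient in the place of each equation. If the unknown is data bit $g$, the weight also has the digit $1$ in place $g$. All other digits are $0$. Giving this item to class 1 means that the unknown equals $1$ at that node.

Next, for $g=0,\dots,n-1$, use two instructions with shift $g$ and tracks $(0,1)$ and $(1,0)$. Their weights consist of the single digit $1$ in place $g$.

The capacities have the following digits.

- In the place of an equation, the class-1 bin has the node's right-hand side. The class-2 bin has the sum of the coefficients minus that right-hand side.
- In place $g$, both bins have $1$ if the node's bit $g$ is paired. Otherwise the class-1 bin has $0$ and the class-2 bin has $1$.

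The total capacity equals the total weight of the items. An assignment therefore respects the capacities only if it fills every bin exactly. No place in a bin can receive more than $5$, so there are no carries, and equality holds place by place.

The places of the equations enforce the tests. For an unpaired bit, place $g$ enforces the value $0$. For two paired bits, place $g$ involves four bins and four items that form a cycle, and each bin must take one item. This can be done in exactly two ways. One sets both bits to $1$, and the other sets both to $0$. Hence the capacities can be respected exactly when the formula is satisfiable.

Finally, scale all weights and capacities by a common factor so that the capacities and $\sum_k\beta_k$ are less than $1$. Obtain $t$ from $\bar t$ by adding $\delta$ times the capacity of $\omega$ to each coordinate $\bar t_\omega$. By Theorem V.1, $t\in E$ exactly when the formula is satisfiable.

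The reduction takes polynomial time, and $N=O(\sqrt{\nu\log\nu})$. Thus $N^2/\log N=O(\nu)$, and an algorithm as in the theorem would contradict ETH. ∎

## VII. Conclusion

For identical robots on straight lanes with disjoint crossing zones, a third heading raises the largest Pareto front from $2^{O(N\log N)}$ to $2^{\Theta(N^2)}$ points. The same construction limits approximate descriptions of the epigraphical profile and, under ETH, algorithms that test one vector of deadlines.

Three questions remain open. We do not know whether the bound for two headings is tight, whether the three headings can be widely separated, or whether the factor $\log N$ in Theorem IV.3 can be removed.
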